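\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\proofof}[1]{\bigskip\noindent{\bf Proof of #1}\par\medskip}

\title{The Value of Self-Comparisons in\\ Friend-Based Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner ranks $n$ individuals who can order themselves and their friends and who care only about their own rank. How many comparisons between individuals with a common friend can an ex post incentive-compatible mechanism guarantee? On every connected network, self-comparisons let her keep all except those involving one individual, who is ranked last. The worst-case loss is exactly $n-2$ for $n\geq44$. If uncorroborated self-comparisons are discarded, the best share that can be promised on all networks is one quarter. On almost all regular networks of large fixed degree, our mechanism is optimal, while discarding loses nearly three quarters.
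\end{abstract}

\section{Introduction}

An employer who asks her staff to rank their close colleagues receives two kinds of statements. A worker may say that one colleague is better than another, or that he himself is better than a colleague. An agency that asks villagers about the needs of their neighbors receives the same two kinds. Statements of the second kind, called self-comparisons, come from an interested party. When nobody else can corroborate them, it seems prudent to throw them away. This paper measures the cost of doing so.

We work in the model of \citet{bo22}. Each individual knows the true order of himself and his friends, and wants a high rank. The planner must announce a complete ranking and has no other instrument. Honesty must be optimal in every state when the others are honest, a requirement known as ex post incentive compatibility. Bloch and Olckers show that the ranking can respect everything the community knows exactly when every link of the network lies in a triangle.

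Most of the networks in their data fail this test. They therefore ask how many \emph{friend-based comparisons}, those between two individuals with a common friend, can be guaranteed on an arbitrary network. They discard uncorroborated self-comparisons and propose two mechanisms. One uses only the links that lie in triangles. The other splits the community into two groups that rank each other. On 213 small Indonesian networks, the two retain average shares of $0.6$ and $0.5$ of the comparisons. They also give a network of four individuals on which their approach cannot retain them all. How much better other mechanisms can do is left open.

We determine the worst-case answer, both with and without self-comparisons. We first construct, for every connected network, a mechanism that ranks one prespecified individual last under truthful reports and respects everything the community knows about the other $n-1$. It retains a share of at least $1-2/n$ of the friend-based comparisons. In each of the 75 Indian village networks studied by Bloch and Olckers, this is more than 97 percent. We then show that the largest loss that a network can force on the planner is exactly $n-2$ comparisons, for every $n\geq44$.

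Our main lower bound concerns mechanisms that discard uncorroborated self-comparisons. A suitable split of the community in two always retains a quarter of the comparisons. We prove that no mechanism of this kind, however elaborate, can promise a larger share on all networks. The reason is structural. On a network with maximum degree $\Delta$ and no cycle of length six or less, such a mechanism retains at most $O(n\Delta^{13/7})$ more comparisons than the best partition into groups. When the network is regular, the number of available comparisons is of order $n\Delta^2$.

Finally, we show that this gap is typical of sparse regular networks. Fix a large degree $d$ and let the community grow. On almost every $d$-regular network, our mechanism is exactly optimal and loses at most $d(d-1)$ comparisons, a number independent of $n$. On the same networks, every ex post incentive-compatible mechanism that discards uncorroborated self-comparisons loses nearly three quarters of all friend-based comparisons, or more.

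\subsection{Literature Review}

The closest work is \citet{bo22}, whose Section 5 poses the problem.\footnote{Section and result numbers refer to the arXiv version of their paper.} We borrow two ideas from them. Their Proposition 4 shows that two equally bad positions at the bottom suffice to deter conflicting self-comparisons when the network has diameter at most two. Our penalty is a version of this device, and what we add is a way to complete a partial ranking on an arbitrary network without creating an incentive to lie. Our Lemma \ref{lem:bottom} extends their argument that two individuals cannot both be threatened with the last rank. In a companion paper, \citet{bo21} study the selection of beneficiaries from reports that may contain errors. \citet{bdd25} and \citet{m26} study when efficient selection is possible on a network if individuals care about who else is selected. We know of no earlier tight bound on the number of comparisons that can be guaranteed.

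Partitioning is a standard tool in the literature on peer mechanisms, surveyed by \citet{ow24}. \citet{afpt11} use a random split to select an individual who has, in expectation, at least a quarter of the largest number of nominations. \citet{fk15} raise this fraction to the optimal one half. In our problem, by contrast, the quarter delivered by a random split is already optimal once self-comparisons are discarded.

Several papers seek complete rankings in dominant strategies. \citet{kkkkp18} obtain approximation guarantees by partitioning. \citet{xzss19} give a partition mechanism for conference reviewing, together with impossibility results for pairwise unanimity. \citet{cfk23} show that, when $n\geq5$ and everyone ranks everyone, a unanimous ranking can be respected, although unanimous pairwise comparisons cannot. \citet{abg22} obtain positive results for all individuals but one by fixing the position of that individual, as we do. The impossibility results in this literature impose incentive constraints at arbitrary profiles of opinions. Ours use only unilateral deviations from the truth, and they bound how many comparisons must be lost.

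Our proofs adapt known techniques from graph theory: topological sorting by depth-first search \citep{clrs09}, the recursive removal of sparse cuts \citep{kvv04}, expansion that weakens with the size of a set \citep{ks96}, and the use of random walks to find disjoint paths \citep{bfu94}. We also use the mixing theorem of \citet{mp05}.

\section{Model}

\subsection{Individuals and information}

The community is $N=\{1,\dots,n\}$, with $n\geq3$. Friendships form a connected undirected graph $g$, which the planner knows. We write $N[k]$ for the set consisting of $k$ and his friends. A \emph{state} $\theta$ is a strict order on $N$, and $\theta_i>\theta_j$ means that $i$ is above $j$. All states are possible.

Individual $k$ \emph{observes} a pair if both of its members belong to $N[k]$. His type $T^k(\theta)$ is the order that $\theta$ induces on $N[k]$, and ${\bf T}(\theta)$ is the profile of types. We write $i\succ_\theta j$ if a chain of observed pairs descends from $i$ to $j$ in state $\theta$. This partial order is all that the community knows.

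The \emph{comparison network} $h$ is the graph on $N$ formed by the pairs that have a common friend in $g$. We write $|h|$ for its number of pairs and $\delta(h)$ for its minimum degree. A link of $g$ that is not in $h$ is observed only by its two ends, and we call their reports on it \emph{uncorroborated self-comparisons}. The words ``friend'' and ``link'' always refer to $g$.

\subsection{Mechanisms and supported comparisons}

Each individual $k$ reports a strict order on $N[k]$. A \emph{mechanism} $\rho$ maps the reports to a complete ranking, in which $k$ has rank $\rho_k$. Individuals prefer higher ranks, so rank $1$ is last. The mechanism is \emph{ex post incentive-compatible} if, for every state $\theta$, individual $k$ and report $\hat T^k$,
\[
\rho_k({\bf T}(\theta))\geq\rho_k(\hat T^k,T^{-k}(\theta)).
\]
It \emph{supports} a set of pairs $H\subseteq h$ if it is ex post incentive-compatible and, in every state $\theta$, the ranking $\rho({\bf T}(\theta))$ orders every pair of $H$ correctly. We regard $H$ as a graph on all of $N$.

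A mechanism is \emph{restricted} if its outcome depends only on what the reports say about pairs in $h$. Restricted mechanisms are those that discard uncorroborated self-comparisons. They include all the mechanisms allowed in Section 5 of \citet{bo22}. Note that a restricted mechanism may consult all of $h$ even if it supports only a part of it.

Let $s(g)$ be the largest number of pairs supported by a mechanism, and let $s_0(g)$ be the largest number supported by a restricted mechanism. Then $s_0(g)\leq s(g)\leq|h|$.

\section{Rankings using self-comparisons}

\subsection{A mechanism for every network}

Our first result shows that the obstacles to efficiency, however many there are in the network, can all be removed at the expense of one individual.

\begin{theorem}\label{thm:mech}
For every connected network $g$ and every individual $z$, there is an ex post incentive-compatible mechanism which, under truthful reports, ranks $z$ last and ranks $i$ above $j$ whenever $i,j\neq z$ and $i\succ_\theta j$. Consequently,
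\[
s(g)\geq|h|-\delta(h)\geq\Big(1-\frac2n\Big)|h|.
\]
\end{theorem}

Self-comparisons serve as checks. If $k$ claims that a friend who is above him is below him, or the reverse, that friend contradicts him. The planner cannot tell who lied, so she gives the two of them ranks $1$ and $2$. This deters the lie because honesty earns everyone except $z$ a rank of at least $2$.

There remain lies that nobody contradicts. Individual $k$ can reorder his lower friends among themselves, and likewise his higher friends. This changes the partial order, and so may change his position in the completion chosen by the planner.\footnote{The proof of Theorem 4 in \citet{bo22} takes the order of two incomparable individuals to be independent of the reports. A fixed tie-breaking order can form a cycle with the known comparisons, so we do not rely on that step. Lemma \ref{lem:search} takes its place.} We need a completion that is immune to such changes.

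Given a directed graph on $N$, the \emph{friends-first search} builds a list as follows. At the start nobody is marked. For $v=1,\dots,n$, we visit $v$ if he is still unmarked. A visit to $v$ has four steps.
\begin{enumerate}
\item Mark $v$.
\item Go through the friends $w$ of $v$ with an arc $v\to w$ in index order, visiting each one who is unmarked when his turn comes.
\item Do the same for the other individuals $w$ with an arc $v\to w$.
\item Append $v$ to the list.
\end{enumerate}
Let $R(\theta)$ be the directed graph with an arc from the higher to the lower member of every observed pair. It is acyclic, so the search lists $w$ before $v$ whenever $v\to w$. Read from lowest to highest, the list is thus a completion of $\succ_\theta$. Putting step 2 before step 3 gives it a further property.

\begin{lemma}\label{lem:search}
Fix a state $\theta$ and an individual $k$. Obtain $R'$ from $R(\theta)$ by reversing any set of arcs, each of which joins two unlinked friends of $k$ who are both below $k$ or both above $k$ in $\theta$. Then the friends-first search lists the same set of individuals before $k$ in $R'$ as in $R(\theta)$, even if $R'$ has cycles.
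\end{lemma}

We can now describe the mechanism of Theorem \ref{thm:mech}. For each unlinked pair in $h$, designate one common friend in advance. Call a link \emph{disputed} if its two ends report opposite orders on it.
\begin{itemize}
\item If there is a disputed link, take the first one in a fixed order. Give its ends ranks $1$ and $2$, with rank $1$ going to $z$ if he is one of them. Settle all remaining choices by index.
\item Otherwise, orient each link as its ends report it, and each unlinked pair of $h$ as its designated friend reports it, from higher to lower. Run the friends-first search, move $z$ to the front of the list, and assign ranks $1,\dots,n$ in list order.
\end{itemize}

\subsection{The unavoidable loss}

One might hope to give up only a few of the comparisons involving $z$. The following obstruction shows that this is not possible in general.

\begin{lemma}\label{lem:bottom}
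Let $H\subseteq h$ be connected. Suppose that $H$ contains a path $P$ from $i$ to $x$, a disjoint path $Q$ from $j$ to $y$, and the pairs $xj$ and $yi$. Suppose also that nobody other than $i$ and $j$ observes a pair with one member on $P$ and the other on $Q$. Then no mechanism supports $H$.
\end{lemma}

The planner must either disconnect the comparison network or break every such configuration. By building a network in which both options are expensive, we obtain the exact worst case.

\begin{theorem}\label{thm:loss}
Every connected network on $n$ individuals satisfies $|h|-s(g)\leq n-2$. For every $n\geq44$, some connected network attains equality.
\end{theorem}

\section{Rankings that discard self-comparisons}

\subsection{Partition mechanisms}

A \emph{partition mechanism} divides $N$ into any number of groups and reserves a fixed block of ranks for each. It orders each group by a completion of the comparisons that outsiders report between its members, or by index if these comparisons contain a cycle. Nobody affects his own rank, and the mechanism is restricted. It supports the pairs that lie in one group and have a common friend outside that group. Let $p(g)$ be the largest number of such pairs over all partitions.

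Assign individuals to two groups by independent fair coins. With probability $1/4$, the members of a given pair fall in one group and a given common friend falls in the other. Hence every network satisfies
\begin{equation}\label{eq:quarter}
s_0(g)\geq p(g)\geq|h|/4.
\end{equation}

\subsection{Networks with few short cycles}

Call an individual \emph{typical} if neither he nor any of his friends lies on a cycle of $g$ of length at most six. Let $\kappa(g)$ be the number of individuals who are not typical. When this number is small, a restricted mechanism can do little more than a partition.

\begin{theorem}\label{thm:partition}
There is an absolute constant $C$ such that every connected network with maximum degree $\Delta$ satisfies
\[
s_0(g)\leq p(g)+Cn\Delta^{13/7}+\kappa(g)\Delta^2.
\]
\end{theorem}

To prove this, it is not enough to find one individual who can push a rival below himself, as in Example 1 of \citet{bo22}. A planner who supports only part of $h$ may be able to offset the gain by moving an unrelated individual above him. We use instead a configuration in which two individuals, $k$ and $l$, can each reverse their relative order, whichever of two reports the other makes. No rearrangement of third parties can offset this.

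\begin{lemma}\label{lem:switch}
Suppose that $H\subseteq h$ contains six disjoint paths with twelve distinct ends: a path $K$ from $a^-$ to $a^+$ through $k$, a path $L$ from $f^-$ to $f^+$ through $l$, and paths $M_t$ from $b_t$ to $c_t$ for $t=1,\dots,4$. Suppose also that:
\begin{enumerate}
\item[(i)] $H$ contains $a^+b_t$ and $c_tf^-$ for odd $t$, and $a^-b_t$ and $c_tf^+$ for even $t$;
\item[(ii)] every pair of $h$ whose members are on different paths either lies in $\{a^-,a^+,b_1,\dots,b_4\}$ and is observed only by $k$, or lies in $\{f^-,f^+,c_1,\dots,c_4\}$ and is observed only by $l$.
\end{enumerate}
Then no restricted mechanism supports $H$.
\end{lemma}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=1pt,minimum size=7mm}]
\node (k) at (0,0) {$k$};         \node (l) at (10,0) {$l$};
\node (ap) at (1.5,1) {$a^+$};    \node (am) at (1.5,-1) {$a^-$};
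\node (fm) at (8.5,1) {$f^-$};    \node (fp) at (8.5,-1) {$f^+$};
\node (b1) at (3.2,1.5) {$b_1$};  \node (c1) at (6.8,1.5) {$c_1$};
\node (b3) at (3.2,0.5) {$b_3$};  \node (c3) at (6.8,0.5) {$c_3$};
\node (b2) at (3.2,-0.5) {$b_2$}; \node (c2) at (6.8,-0.5) {$c_2$};
\node (b4) at (3.2,-1.5) {$b_4$}; \node (c4) at (6.8,-1.5) {$c_4$};
\draw (b1)--(ap)--(b3) (b2)--(am)--(b4) (c1)--(fm)--(c3) (c2)--(fp)--(c4);
\draw[dashed] (am)--(k)--(ap) (fm)--(l)--(fp)
  (b1)--(c1) (b2)--(c2) (b3)--(c3) (b4)--(c4);
\end{tikzpicture}
\caption{The configuration of Lemma \ref{lem:switch}. Solid lines are pairs of $H$ and dashed lines are paths of $H$.}
\label{fig:switch}
\end{figure}

The proof of Theorem \ref{thm:partition} cuts a supported set $H$ into well-connected groups, losing few pairs along the way. If many pairs inside a group were observed by members of the same group, random walks would supply the paths of Figure \ref{fig:switch}. All but a few of the pairs must therefore be observed by outsiders, and the partition into these groups supports them.

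\section{Random social networks}

We now compare the two classes of mechanisms on the same networks.

\begin{theorem}\label{thm:random}
For every $\varepsilon>0$ there is $d_0$ such that the following holds for each fixed $d\geq d_0$. Let $g$ be a uniformly random $d$-regular network on $n$ individuals, with $dn$ even. With probability tending to one as $n\to\infty$, $g$ is connected and
\[
s(g)=|h|-\delta(h)\geq|h|-d(d-1),
\qquad
s_0(g)\leq\Big(\frac14+\varepsilon\Big)|h|.
\]
In particular, the infimum of $s_0(g)/|h|$ over all connected networks is $1/4$.
\end{theorem}

The equality says that the mechanism of Theorem \ref{thm:mech}, with $z$ of smallest degree in $h$, cannot be improved by even one comparison on these networks. Both $s(g)$ and $s_0(g)$ count only friend-based comparisons. The gap between them therefore measures the use of self-comparisons in checking what individuals say about other people.

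\section{Robustness and extensions}

\subsection{Sharing the loss}

The planner can draw $z$ uniformly at random before running the mechanism of Theorem \ref{thm:mech}. Honesty remains optimal for every draw. In every state, each relation $i\succ_\theta j$ is then respected with probability at least $1-2/n$.

\subsection{Random mechanisms}

Suppose that the planner may choose lotteries, that individuals maximize their expected rank, and that the pairs of $H$ must be ordered correctly with probability one. The proofs of Lemmas \ref{lem:bottom} and \ref{lem:switch} apply with expected ranks in place of ranks. Our impossibility results use incentives only through these two lemmas, so Theorems \ref{thm:loss}--\ref{thm:random} continue to hold.

\section{Conclusion}

On any connected network, a planner who listens to self-comparisons can recover all that the community knows about $n-1$ of its members. A planner who discards the uncorroborated ones can be confined to about a quarter of the friend-based comparisons. Neither worst-case guarantee can be improved.

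These results have two limits. The bound of one quarter is approached on networks with large degrees and few short cycles, and it does not describe small, highly clustered villages. Our mechanism also relies on perfect observation, since one mistaken self-comparison triggers the penalty. It would be useful to know how much of the gain survives when individuals make errors.

\clearpage
\appendix
\section{Proofs}

\proofof{Lemma \ref{lem:search}}

Write $R=R(\theta)$, and let $B$ be the set of individuals other than $k$ who can be reached from $k$ in $R$. This set contains all the lower friends of $k$ and nobody above $k$. No arc of $R$ leaves $B$. A reversed arc has both ends in $B$ or both ends outside $B$, so no arc of $R'$ leaves $B$ either.

Every member of $B$ can also be reached from $k$ in $R'$. Indeed, take a path to him from $k$ in $R$, and go directly from $k$ to the last friend of $k$ on that path. The rest of the path uses no reversed arc.

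Consider the search in either graph. A visit to a member of $B$ marks and lists only members of $B$. Hence no such visit is in progress when $k$ is listed. At that moment, $k$ and all marked members of $B$ have been listed, and all their out-neighbors have been marked. By reachability, all of $B$ is listed before $k$.

For the same reason, the individuals outside $B$ are listed in the order produced by the search with $B$ deleted. After this deletion $k$ has no outgoing arc, so he is listed as soon as he is marked. The two reduced graphs differ only in arcs between unlinked higher friends of $k$. This difference can matter only in step 3 of a visit to a higher friend $u$. By then, step 2 of that visit has dealt with the arc $u\to k$, so $k$ has been listed. The two reduced searches therefore coincide until $k$ is listed. \qed

\proofof{Theorem \ref{thm:mech}}

Under truthful reports there is no dispute, and the mechanism searches $R(\theta)$. The list is a completion of $\succ_\theta$, and moving $z$ does not affect the order of the others. Individual $z$ has rank $1$, and everyone else has rank at least $2$.

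Suppose that only $k$ deviates. If there is a dispute, then $k$ is an end of every disputed link. He receives rank at most $2$, and rank $1$ if $k=z$, so he does not gain.

If there is no dispute, every link is oriented correctly. In particular, the order reported by $k$ puts each of his friends on the correct side of $k$. It is therefore correct on every pair made of a lower and a higher friend. The graph searched by the mechanism then has the form $R'$ of Lemma \ref{lem:search}. If $k\neq z$, his rank is $2$ plus the number of individuals other than $z$ listed before him, which the lemma shows to be unchanged. If $k=z$, his rank is still $1$.

The mechanism supports all pairs of $h$ that do not contain $z$. Choose $z$ of degree $\delta(h)$ in $h$, and note that $\delta(h)\leq2|h|/n$. \qed

\proofof{Lemma \ref{lem:bottom}}

Order the individuals outside $P\cup Q$ by increasing distance from $P\cup Q$ in $H$, breaking ties by index. Let $\theta$ list, from lowest to highest, the path $P$ starting at $i$, then the path $Q$ starting at $j$, and then the others in this order. Define $\theta'$ in the same way with $Q$ before $P$.

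Suppose that $\rho$ supports $H$. In $\theta$, everyone except $i$ has a lower neighbor in $H$, so $\rho_i({\bf T}(\theta))=1$. Similarly, $\rho_j({\bf T}(\theta'))=1$. The states differ only on pairs with one member on each path, so everyone other than $i$ and $j$ has the same type in both.

Let $i$ report $T^i(\theta')$, let $j$ report $T^j(\theta)$, and let the others report their common types. This profile is a deviation by $i$ in state $\theta$ and a deviation by $j$ in state $\theta'$. Incentive compatibility gives both of them rank $1$, which is impossible. \qed

\proofof{Theorem \ref{thm:loss}}

\noindent\emph{Upper bound.} If $h$ is not complete, then $\delta(h)\leq n-2$ and Theorem \ref{thm:mech} applies. If $h$ is complete, nothing is lost, as shown in Theorem 1 of \citet{bo22}.

For completeness, Lemma \ref{lem:search} gives a short proof of this last fact, which works whenever every link lies in a triangle. Orient each link by the majority of its two ends and one fixed common friend. For an unlinked pair with designated friend $k$, follow the two links at $k$ if they put its members on opposite sides of $k$, and follow the report of $k$ otherwise. Rank everyone by the friends-first search. A single deviator cannot change the orientation of a link. He can only reverse arcs of the kind allowed in Lemma \ref{lem:search}, so his rank does not change.

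\medskip
\noindent\emph{Lower bound.} Let $n\geq44$ and $r=\lceil\sqrt{n-2}\,\rceil$, so that $r\geq7$. We have $n\geq6r+2$. This is immediate for $r=7$, and for $r\geq8$ it follows from $n\geq(r-1)^2+3$.

Take $4r$ individuals $i_a,j_a,x_a,y_a$, for $1\leq a\leq r$. Let the remaining individuals form a clique $W$, and choose $2r+2$ distinct members $w,w',u_1,\dots,u_r,v_1,\dots,v_r$ of $W$. The other links are given by the following table.
\begin{center}
\begin{tabular}{cl}
\hline
Individual & Friends\\
\hline
$i_a$ & $j_a$, \ $x_1,\dots,x_r$, \ $w$, \ $u_a$\\
$j_a$ & $i_a$, \ $y_1,\dots,y_r$, \ $w'$, \ all $u_c$ with $c\neq a$\\
$x_b$ & $i_1,\dots,i_r$, \ $w$, \ $v_b$\\
$y_b$ & $j_1,\dots,j_r$, \ $w'$, \ all $v_c$ with $c\neq b$\\
\hline
\end{tabular}
\end{center}
The pairs $i_aj_a$ and $x_by_b$ have no common friend. The only common friend of $x_b$ and $j_a$ is $i_a$, and the only common friend of $y_b$ and $i_a$ is $j_a$.

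Every other pair has a common friend. Individual $w$ serves for pairs among the $i$'s and $x$'s, and $w'$ for pairs among the $j$'s and $y$'s. For $a\neq b$, $u_a$ serves for $i_aj_b$ and $v_a$ for $x_ay_b$. A pair that meets $W$ has a common friend in $W$, because everyone has at least two friends in that clique.

Thus $h$ is a complete graph with a matching removed. A set of $m$ individuals, with $1\leq m\leq n/2$, is joined to its complement by at least $m(n-m-1)\geq n-2$ pairs of $h$.

Suppose that $H$ omits fewer than $n-2$ pairs of $h$. Then $H$ is connected. The $r^2\geq n-2$ cycles $i_ax_bj_ay_b$ of $h$ have no pair in common, so $H$ contains one of them. Lemma \ref{lem:bottom} applies with $P=(i_a,x_b)$ and $Q=(j_a,y_b)$, and no mechanism supports $H$. \qed

\proofof{Lemma \ref{lem:switch}}

We define four states. They order the twelve ends as follows, from lowest to highest:
\[
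\begin{array}{c|cccccccccccc}
\theta^1&b_3&c_2&b_2&a^-&a^+&b_1&c_1&f^-&f^+&c_4&b_4&c_3\\
\theta^2&b_3&c_4&c_3&f^-&f^+&c_2&b_2&a^-&a^+&b_1&b_4&c_1\\
\theta^3&b_1&c_4&b_4&a^-&a^+&b_3&c_3&f^-&f^+&c_2&b_2&c_1\\
\theta^4&b_1&c_2&c_1&f^-&f^+&c_4&b_4&a^-&a^+&b_3&b_2&c_3
\end{array}
\]
Each of the six paths has the same lower end in all four rows. These ends are $a^-$, $f^-$, $b_1$, $c_2$, $b_3$ and $c_4$. Insert the interior members of each path immediately above its lower end, in their order along the path from that end. Put all remaining individuals at the top, in a fixed order. A pair can then change order between these states only if its members lie on different paths.

Suppose that a restricted mechanism supports $H$, and let $\rho^t$ be its truthful ranking in $\theta^t$. For odd $t$, condition (i) gives a path of $H$ that ascends in $\theta^t$ through $k,a^+,b_t,c_t,f^-,l$. Hence $\rho^t_k<\rho^t_l$. For even $t$, a path of $H$ ascends through $l,f^+,c_t,b_t,a^-,k$, so $\rho^t_l<\rho^t_k$.

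The order of $\{a^-,a^+,b_1,\dots,b_4\}$ is the same in $\theta^1$ and $\theta^2$. By (ii), every pair of $h$ on which these states differ is observed only by $l$. Since the mechanism is restricted, $l$ can obtain the outcome of either state by deviating in the other. Therefore $\rho^1_l=\rho^2_l$, and in the same way $\rho^3_l=\rho^4_l$.

The order of $\{f^-,f^+,c_1,\dots,c_4\}$ is the same in $\theta^2$ and $\theta^3$, and the same in $\theta^4$ and $\theta^1$. This gives $\rho^2_k=\rho^3_k$ and $\rho^4_k=\rho^1_k$. We reach the contradiction
\[
\rho^1_k<\rho^1_l=\rho^2_l<\rho^2_k=\rho^3_k<\rho^3_l=\rho^4_l<\rho^4_k=\rho^1_k.
\]
\qed

\proofof{Theorem \ref{thm:partition}}

Since $|h|\leq n\Delta^2$, we may assume that $\Delta$ exceeds a large absolute constant, by increasing $C$. All implicit constants below are absolute. Put $D=\Delta^{13/7}$ and fix $H\subseteq h$. The first three claims do not assume that $H$ is supported.

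Call two individuals \emph{close} if their distance in $g$ is at most two. Everyone is close to himself, and to at most $\Delta^2+1$ individuals in all. The members of an observed pair are close. Degrees in $h$ are at most $\Delta^2$.

\begin{claim}\label{cl:local}
(a) Suppose that $a$ lies on no cycle of length at most six. Then a pair of friends of $a$ is observed only by $a$, and each $y\notin N[a]$ is close to at most one friend of $a$.

(b) If $v$ is typical and $y\neq v$, then at most $2\Delta$ neighbors of $v$ in $h$ are close to $y$.
\end{claim}

\begin{proof}
(a) A second observer would give a cycle of length three or four through $a$. Next, a path of length at most two from $y$ to a friend of $a$ avoids $a$. Two such paths to different friends would give a cycle of length at most six through $a$.

(b) Each neighbor of $v$ in $h$ is a friend of some friend $a$ of $v$. At most one friend $a$ of $v$ satisfies $y\in N[a]$, since $v$ lies on no cycle of length three or four. That friend accounts for at most $\Delta$ individuals. By (a), each of the others accounts for at most one.
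\end{proof}

Call a set $X$ of at least two typical individuals \emph{cohesive} if every nonempty $S\subset X$ with $|S|\leq|X|/2$ is joined to $X\setminus S$ by at least
\begin{equation}\label{eq:cohesive}
\frac{D|S|}{(\log_2(2|S|))^2}
\end{equation}
pairs of $H$.

\begin{claim}\label{cl:groups}
There is a partition of $N$ into singletons and cohesive groups such that at most $2nD+\kappa(g)\Delta^2$ pairs of $H$ join different groups. Every cohesive group has at least $D^2/(4\Delta)=\Delta^{19/7}/4$ members.
\end{claim}

\begin{proof}
Make a singleton of each individual who is not typical, which cuts at most $\kappa(g)\Delta^2$ pairs. Put the others in one group. As long as a group $X$ has a subset $S$ that violates the requirement \eqref{eq:cohesive}, split $X$ into $S$ and $X\setminus S$. Charge $D/(\log_2(2|S|))^2$ to each member of $S$, which covers the pairs that are cut.

The successive sets $S$ in which a given individual is charged shrink by a factor of at least two. The $t$-th of them, counted from the last, has at least $2^{t-1}$ members. His total charge is therefore at most $D\sum_{t\geq1}t^{-2}<2D$.

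In a cohesive group $X$, every member has at least $D$ neighbors in $H$ within $X$. From a fixed $v\in X$ there are thus at least $D(D-1)\geq D^2/2$ paths of $H$ of length two within $X$. By Claim \ref{cl:local}(b), at most $2\Delta$ of them end at any one individual.
\end{proof}

The next claim provides paths that stay away from each other except at their ends.

\begin{claim}\label{cl:paths}
Let $X$ be cohesive, and take at most eight pairs $(u_r,v_r)$ in $X$, with $u_r\neq v_r$. There are paths $P_r$ of $H$ from $u_r$ to $v_r$ with the following property. If $r\neq r'$ and $w\in P_r$ is close to $w'\in P_{r'}$, then the set $\{w,w'\}$ contains an end of $P_r$ and an end of $P_{r'}$.
\end{claim}

\begin{proof}
Let $m=|X|$. Consider the Markov chain $q$ on $X$ that moves to each neighbor in $H$ within $X$ with probability $1/(2\Delta^2)$, and otherwise stays in place. It is symmetric and irreducible, and $q(x,x)\geq1/2$ for all $x$.

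\emph{Mixing.} Let $\Phi(u)$ be the minimum of $|S|^{-1}\sum_{x\in S,\,y\notin S}q(x,y)$ over nonempty sets with $|S|\leq m\min\{u,1/2\}$. For a chain with the properties just listed, Theorem 1 of \citet{mp05} states that
\[
|mq^t(x,y)-1|\leq\eta
\quad\text{whenever}\quad
t\geq1+\int_{4/m}^{4/\eta}\frac{4\,du}{u\Phi(u)^2}.
\]
Take an integer $t\geq\Delta^{1/3}$ and put $\eta=mt^{-12}$. In the range of integration only sets of size at most $4t^{12}$ matter, so \eqref{eq:cohesive} gives $\Phi(u)\geq\Delta^{-1/7}/(2(\log_2(8t^{12}))^2)$. The integral is $O(\Delta^{2/7}\log^5t)=O(t^{6/7}\log^5t)$, which is less than $t-1$ when $\Delta$ is large. Hence
\begin{equation}\label{eq:mix}
|q^t(x,y)-1/m|\leq t^{-12}
\quad\text{for all $x,y\in X$ and all $t\geq\Delta^{1/3}$.}
\end{equation}
Put $\tau=\lceil m^{1/8}\rceil$. Since $m\geq\Delta^{19/7}/4$ and $19/56>1/3$, we have $\tau\geq\Delta^{1/3}$ and $\tau^{-12}\leq1/(2m)$. All entries of $q^\tau$ and $q^{2\tau}$ therefore lie between $1/(2m)$ and $3/(2m)$.

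\emph{Two independent walks.} Let $Y$ and $Y'$ be independent runs of $\tau$ steps, starting at $u$ and $u'$, which may coincide. Let $E(Y,Y')$ be the event that $Y_t$ is close to $Y'_{t'}$ at some times $t,t'$ with $Y_t\neq u$ and $Y'_{t'}\neq u$. We bound its probability in two parts. Put $t_0=\lfloor\Delta^{1/3}\rfloor$.

First consider $t,t'\leq t_0$. Condition on $Y'$ and fix $y=Y'_{t'}\neq u$. Let $B$ be the set of members of $X\setminus\{u\}$ who are close to $y$. Then $y\in B$, and $Y$ starts outside $B$. By Claim \ref{cl:local}(b), a step from any position outside $B$ enters $B$ with probability at most $1/\Delta$. These times contribute at most $t_0(t_0+1)/\Delta$ in total.

Next, for each $j>t_0$ there are $2j+1$ pairs of times with $\max\{t,t'\}=j$. For each of them, \eqref{eq:mix} and independence bound the probability of closeness by $(\Delta^2+1)(1/m+j^{-12})$. Summing over $j\leq\tau$, we obtain
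\[
\Pr[E(Y,Y')]=O\big(\Delta^{-1/3}+\Delta^2m^{-3/4}+\Delta^{2-10/3}\big)=O(\Delta^{-1/28}).
\]

\emph{Walks with prescribed ends.} Independently for each $r$, run the chain for $2\tau$ steps from $u_r$, conditioned on ending at $v_r$. Divide each run into two halves of $\tau$ steps, and read the second half backwards from $v_r$. The probability of a first half that ends at $x$ equals its unconditioned probability multiplied by
\[
q^\tau(x,v_r)/q^{2\tau}(u_r,v_r)\leq3.
\]
By the symmetry of $q$, the same bound holds for second halves. Halves of different runs are independent, so for any two of them the event $E(Y,Y')$ has at most nine times its unconditioned probability. There are fewer than $16^2$ ordered pairs of such halves. For large $\Delta$, there is thus an outcome in which none of these events occurs.

Fix such an outcome, and let $P_r$ be a path from $u_r$ to $v_r$ contained in the $r$-th run. Suppose that $w$ and $w'$ are close and lie on halves $Y$ and $Y'$ of different runs, starting at $u$ and $u'$. The failure of $E(Y,Y')$ gives $u\in\{w,w'\}$, and the failure of $E(Y',Y)$ gives $u'\in\{w,w'\}$.
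\end{proof}

Taking $w=w'$ in Claim \ref{cl:paths} shows that two of the paths can meet only at a common end.

For a member $k$ of a cohesive group $X$, let $F_k$ be the graph formed by the pairs of $H$ whose members are both in $X$ and both friends of $k$. Call $k$ \emph{busy} if $F_k$ has at least $11\Delta$ pairs.

\begin{claim}\label{cl:busy}
If a restricted mechanism supports $H$, then each cohesive group has at most $7(\Delta^2+1)$ busy members.
\end{claim}

\begin{proof}
If $k$ is busy, then $F_k$ contains two disjoint paths of length two, even after any seven of its vertices are deleted. To see this, note that $F_k$ has at most $\Delta$ vertices. At least $4\Delta$ pairs survive the deletion, so some vertex has degree at least two. After we delete the three vertices of the resulting path, at least $\Delta$ pairs remain, and they contain a second path.

Suppose that $X$ has more than $7(\Delta^2+1)$ busy members. Choose a busy $k$ and disjoint paths $b_1a^+b_3$ and $b_2a^-b_4$ in $F_k$. Let $Z$ consist of $k$ and these six friends. Choose a busy $l\in X$ who is close to no member of $Z$. By Claim \ref{cl:local}(a), at most seven friends of $l$ are close to a member of $Z$. Avoiding them, choose disjoint paths $c_1f^-c_3$ and $c_2f^+c_4$ in $F_l$. Let $Z'$ consist of $l$ and these six friends. No member of $Z$ is close to a member of $Z'$.

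Apply Claim \ref{cl:paths} to the eight pairs
\[
(k,a^-),\quad(k,a^+),\quad(l,f^-),\quad(l,f^+),\quad(b_1,c_1),\ \dots,\ (b_4,c_4).
\]
The first two paths meet only at $k$ and form a path $K$. The next two form a path $L$, and we call the last four $M_1,\dots,M_4$. These six paths are disjoint, and condition (i) of Lemma \ref{lem:switch} holds by construction.

Consider a pair of $h$ with members on two different paths among these six. Its members are close, and they lie on two of the eight original paths that have no common end. By Claim \ref{cl:paths}, both members are ends, so both lie in $Z\cup Z'$. Being close, they are both in $Z$ or both in $Z'$. Neither is $k$ or $l$, because a typical individual has no common friend with any of his friends. Condition (ii) now follows from Claim \ref{cl:local}(a), and Lemma \ref{lem:switch} gives a contradiction.
\end{proof}

To conclude, let $H$ be supported by a restricted mechanism, and take the partition of Claim \ref{cl:groups}. At most $2nD+\kappa(g)\Delta^2$ pairs of $H$ join different groups. At most $p(g)$ pairs lie in one group and have a common friend outside it. Every other pair belongs to $F_k$ for some member $k$ of a cohesive group.

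The members who are not busy account for at most $11n\Delta$ of these pairs. There are at most $4n\Delta^{-19/7}$ cohesive groups, and each $F_k$ has at most $\Delta^2$ pairs. By Claim \ref{cl:busy}, the busy members account for $O(n\Delta^{4-19/7})=O(n\Delta^{9/7})$ pairs. Adding these bounds proves the theorem. \qed

\proofof{Theorem \ref{thm:random}}

Fix a large $d$ and put $\lambda=3\sqrt d$. We use the following facts, each of which holds with probability tending to one.
\begin{itemize}
\item Every eigenvalue of the adjacency matrix $A$ of $g$ other than the largest has absolute value at most $2\sqrt{d-1}+1\leq\lambda$ \citep{f08}. In particular, $g$ is connected.
\item We have $\kappa(g)\leq\log n$, and nobody lies on two different cycles of length four. This holds because the expected number of cycles of each fixed length is bounded, and because a fixed graph with more edges than vertices appears in $g$ with probability tending to zero \citep[Section 2]{w99}.
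\end{itemize}
There are $d(d-1)$ paths of length two from each individual, and two with the same end form a cycle of length four through him. All degrees in $h$ are therefore $d(d-1)$ or $d(d-1)-1$, and $|h|=(1-O(1/d))nd^2/2$.

Let $X$ be a set of $\alpha n$ individuals, and let $x_k$ be the number of friends of $k$ in $X$. The vector $(x_k)=A{\bf 1}_X$ equals $\alpha d{\bf 1}+\xi$, where $\xi$ is orthogonal to ${\bf 1}$ and $\|\xi\|\leq\lambda\sqrt{|X|}$. The number of pairs of $h$ inside $X$ is thus at most
\begin{equation}\label{eq:inside}
\frac12\sum_{k\in N}x_k^2\leq\frac{|X|}{2}(\alpha d^2+\lambda^2).
\end{equation}

\medskip
\noindent\emph{Restricted mechanisms.} By the triangle inequality,
\[
\Big(\sum_{k\notin X}x_k^2\Big)^{1/2}
\leq\sqrt{|X|}\,\big(d\sqrt{\alpha(1-\alpha)}+\lambda\big)
\leq\sqrt{|X|}\,(d/2+\lambda).
\]
So at most $|X|(d/2+\lambda)^2/2$ pairs in $X$ have a common friend outside $X$. Summing over the groups of a partition gives $p(g)\leq n(d/2+\lambda)^2/2$. By Theorem \ref{thm:partition},
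\[
s_0(g)/|h|\leq1/4+O(d^{-1/7})+O(n^{-1}\log n).
\]
This proves the bound on $s_0(g)$. Together with \eqref{eq:quarter}, it also proves the statement about the infimum.

\medskip
\noindent\emph{Arbitrary mechanisms.} Write $\delta=\delta(h)$. In view of Theorem \ref{thm:mech}, it remains to show that no mechanism supports a set $H$ that omits fewer than $\delta$ pairs of $h$.

Every nonempty set $S$ with $|S|\leq n/2$ is joined to its complement by at least $\delta$ pairs of $h$. This is clear if $|S|=1$. If $|S|=2$, there are at least $2\delta-2$ such pairs. If $|S|\geq3$, then \eqref{eq:inside} gives at least $|S|(\delta-d^2/2-\lambda^2)$ of them, which exceeds $\delta$ for large $d$. Hence $H$ is connected.

Apply Claim \ref{cl:groups} to $H$, with $\Delta=d$. At most $2nd^{13/7}+(\kappa(g)+1)d^2$ pairs of $h$ join different groups. Let $X$ be the largest group, with $|X|=\alpha n$. By \eqref{eq:inside}, at most $n(\alpha d^2+\lambda^2)/2$ pairs of $h$ lie within groups. Comparing these bounds with $|h|$ gives $\alpha\geq0.9$ for large $d$ and $n$. In particular, $X$ is cohesive.

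Choose uniformly one of the $nd(d-1)^2$ walks $x,i,j,y$ in $g$ with $x\neq j$ and $y\neq i$. Each of its four individuals is uniformly distributed on $N$, so all four are in $X$ with probability at least $0.6$. A given pair equals $xj$ or $yi$ for at most $4d^2$ of these walks. Since $H$ omits fewer than $d^2$ pairs, the probability that it omits $xj$ or $yi$ tends to zero as $n$ grows. We can therefore fix such a walk within $X$ with $xj,yi\in H$.

Its four individuals are typical, so they are distinct and $y\notin N[i]$. Since $y$ is close to $j$, Claim \ref{cl:local}(a) applied to $i$ shows that $y$ is not close to $x$. Claim \ref{cl:paths} now gives disjoint paths $P$ from $i$ to $x$ and $Q$ from $j$ to $y$ in $H$ such that the only close pairs between them are $ij$, $xj$ and $yi$. The pair $ij$ is observed only by $i$ and $j$, because $i$ lies in no triangle. By Claim \ref{cl:local}(a), $xj$ is observed only by $i$, and $yi$ only by $j$. By Lemma \ref{lem:bottom}, no mechanism supports $H$. \qed

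\end{document}
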